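# Memory and the Limits of Query-Efficient Robust Multi-Agent Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how closely many agents can approach equilibrium in a general-sum robust Markov game without exploring the joint action space. At each step, nature selects one of $K$ candidate models without seeing the current joint action. The one-step Bellman backups of these models differ by at most $\sigma$, and a query reveals all models at one state and joint action. Ignoring the uncertainty gives an equilibrium gap of $\sigma/(1-\gamma)+\varepsilon$. We prove that this is optimal for Markov policies. Improving it by any constant factor requires $2^{N^{\Omega(1)}}$ queries in the worst case with $N$ agents, even with correlation, a constant number of states and actions, and $\log K\le N$. We then show that remembering which agent last deviated removes the horizon factor. With a mediator and observed actions, our algorithm finds a robust correlated equilibrium with gap $2\sigma+\varepsilon$ from the initial state, in every such game. A variant has gap $5\sigma/\sqrt{1-\gamma}+\varepsilon$ after every history up to a prescribed length. The number of queries is polynomial in $N$, $\log K$ and the other parameters, and the running time is polynomial in these and $K$. No query-efficient algorithm can improve the bound $2\sigma$ by more than a factor of two.

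## 1 Introduction

Agents trained in simulation are deployed in environments that differ from the simulator. Zhang et al. [1] proposed to address this problem in multi-agent reinforcement learning (MARL) through *robust Markov games* [2]. Each agent faces its own "nature", which picks the worst model at every state. Nature commits to a whole reward vector before the joint action is drawn, so the uncertainty may be coupled across joint actions.

Zhang et al. pointed out that adding nature makes the problem general-sum. Their Q-learning guarantee needs restrictive conditions, and their actor-critic method, designed for large joint action spaces, is supported by experiments against methods that ignore the uncertainty. This leaves a basic question. *In a general robust Markov game with many agents, can an efficient algorithm guarantee more than it would get by ignoring the uncertainty?*

In this work, we show that the answer depends on whether the policy has memory. Let $\sigma$ be the one-step width of the uncertainty, defined in (2.1). The table lists the equilibrium gaps that can and cannot be guaranteed with a number of queries polynomial in the number of agents $N$ and in $\log K$, where $K$ is the number of models. Here $\varepsilon,\xi>0$ are arbitrarily small constants.

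| Policy class | Achievable | Not achievable |
|---|---|---|
| Markov, possibly correlated and nonstationary | $\frac{\sigma}{1-\gamma}+\varepsilon$, by ignoring the uncertainty | below $(1-\xi)\frac{\sigma}{1-\gamma}$ |
| With memory, given a mediator and observed actions | $2\sigma+\varepsilon$, with $N+1$ memory states and a clock | below $(1-\xi)\sigma$, with any memory |

**Contribution.** First, we give an algorithm for general-sum robust Markov games that needs no structure on the finite model set, no ergodicity, and no condition on the stage games (Theorem 3.2). Its total gap is of the order of a single step of uncertainty. Second, we determine the exact approximation threshold for Markov policies, the class used in [1], by showing that the trivial guarantee is optimal (Theorem 4.1). The hard games have only reward uncertainty, and use up to exponentially many models.

**Related Work.** Robust games originate in [3] and were extended to discounted stochastic games in [2]. Uncertainty of the above kind is called $s$-rectangular [4]. McMahan et al. [5] showed that robust Nash equilibria are PPAD-hard even when the nominal game is zero-sum. Much recent work instead targets coarse correlated equilibria (CCE). The guarantees we know of that avoid the joint action space use special uncertainty. They assume either a separate set for each joint action [6, 7, 8], or policy-induced sets with robust values averaged over product policies [9]. Neither covers the model of [1].

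Exponential query bounds are known for Nash equilibria at small constant accuracy [10, 11]. PPAD-hardness is known for stationary CCE [12] and for correlated equilibria with additional constraints [13, 14]. Our lower bound is unconditional, applies to nonstationary CCE, and extends all the way to the trivial guarantee. It borrows the hidden-chain argument from optimization [15], the encoding of positions by codewords from [11], and fingerprinting from [16].

Sustaining play with one punishment per agent is classical [17, 18]. It has been used algorithmically in repeated and stochastic games [19, 20, 21] and for robust mediated equilibria of ordinal games [22]. Our algorithm does not compute minimax punishments, which would require searching the joint action space. It lets nature learn by no-regret updates, as in oracle-based robust optimization [23], and finds the punishments among the iterates. The inequality behind this step is related to the convexified benchmarks of approachability theory [24, 25].

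## 2 Problem Formulation

### 2.1 Robust Markov Games

There are $N$ agents, a finite state space $\mathcal S$, and action sets $\mathcal A^i$ of size at most $m$. Let $\mathcal A=\prod_i\mathcal A^i$, let $\gamma\in[0,1)$ be the discount factor, and let $B:=1/(1-\gamma)$. Each model $k\in[K]$ specifies rewards $R^i_k(s,a)\in[0,1]$ and transitions $P_k(\cdot\,|\,s,a)$. Nature may choose a different $k$ against each agent and at each step. This is the model of [1] with finite uncertainty sets.

The game has *width at most $\sigma$* if, for all $i,s,a,k,l$,

$$|R^i_k(s,a)-R^i_l(s,a)|+\gamma B\cdot \mathrm{TV}\big(P_k(\cdot\,|\,s,a),P_l(\cdot\,|\,s,a)\big)\le\sigma. \tag{2.1}$$

Thus, for any $U:\mathcal S\to[0,B]$, the backups $R^i_k+\gamma P_kU$ of any two models differ pointwise by at most $\sigma$. Under reward uncertainty alone, $\sigma$ simply bounds the diameter of the reward sets. We assume that $\sigma$ is known.

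### 2.2 Equilibrium Gaps and Queries

At time $t$, a *policy* $\pi$ draws a joint recommendation $a_t\sim\pi(\cdot\,|\,h_t)$, and a mediator privately tells $a^i_t$ to agent $i$. The history $h_t$ contains the states up to $s_t$, all past recommendations and actions, and any announcements made by the mediator after past steps. In particular, $h_0=s_0$. The policy is *Markov* if it depends only on $(t,s_t)$.

A *deviation* $\phi$ of agent $i$ chooses a possibly random action from $(h_t,a^i_t)$. It is *coarse* if it ignores $a_t^i$. Nature chooses a possibly random model from $h_t$. It knows the policy and the deviation, but does not see the current draws. The robust value $\bar V^i_\pi(h)$ is the infimum, over nature's strategies, of the expected discounted return of agent $i$ from $h$.

**Definition 2.1.** The *robust correlated equilibrium gap* of $\pi$ at $h$ is

$$\mathrm{Gap}_{\rm CE}(\pi,h):=\max_i\,\sup_\phi\ \big[\bar V^i_{\phi\circ\pi}(h)-\bar V^i_\pi(h)\big],$$

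where $\phi\circ\pi$ means that agent $i$ uses $\phi$ and the others obey. The gap $\mathrm{Gap}_{\rm CCE}$ allows only coarse deviations.

Clearly $\mathrm{Gap}_{\rm CCE}\le\mathrm{Gap}_{\rm CE}$. Our upper bounds concern the larger gap, and our lower bounds the smaller one. For Markov product policies, both equal the robust Nash gap. A stationary product policy with gap zero always exists [1, Proposition 2.2].

A *query* $(s,a)$ returns $R^i_k(s,a)$ and $P_k(\cdot\,|\,s,a)$ for all $i$ and $k$. The output of an algorithm is determined by the answers and its random seed. An algorithm is *query-efficient* if it makes $\mathrm{poly}(N,m,|\mathcal S|,B,1/\varepsilon,\log K,\log(1/\beta))$ queries, where $\varepsilon$ is the accuracy and $\beta$ the failure probability.

We write $\langle Q,\mu\rangle=\mathbb E_{a\sim\mu}Q(a)$. For $\psi:\mathcal A^i\to\mathcal A^i$, the joint action $\psi a$ replaces $a^i$ by $\psi(a^i)$, and $\psi\mu$ denotes its law. We use the following standard consequence of swap-regret learning [26, 27].

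**Fact 2.2.** Given query access to payoffs $Q^i:\mathcal A\to[0,B]$, a randomized algorithm with $\mathrm{poly}(N,m,B/\delta,\log(1/\beta))$ queries and time returns a distribution $\mu$ whose support has size bounded by the same polynomial. With probability at least $1-\beta$, it is a *$\delta$-CE*, i.e., $\langle Q^i,\psi\mu\rangle\le\langle Q^i,\mu\rangle+\delta$ for all $i$ and $\psi$.

The baseline is to train on a single model. Its proof is in §A.1.

**Proposition 2.3.** A query-efficient algorithm that uses only model $k=1$ returns, with probability at least $1-\beta$, a Markov policy with $\mathrm{Gap}_{\rm CE}(\pi,s_0)\le\sigma/(1-\gamma)+\varepsilon$ for every initial state $s_0$.

## 3 Algorithms

We first treat a single stage, and then place the resulting procedure inside value iteration.

### 3.1 A Slow Nature for the Stage Game

Consider payoffs $Q^i_k:\mathcal A\to[0,B]$ with $\|Q^i_k-Q^i_l\|_\infty\le\sigma$. For $\lambda\in\Delta([K])$, let $Q^i_\lambda=\sum_k\lambda(k)Q^i_k$. The procedure runs for $E=1+\lceil B^2\delta^{-2}\ln K\rceil$ epochs. In epoch $e$:

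**Nature:** for each $i$, set $\lambda^i_e(k)\propto\exp\big(-4\delta B^{-2}\sum_{e'<e}\langle Q^i_k,\mu_{e'}\rangle\big)$.

**Agents:** compute a $\delta$-CE $\mu_e$ of the ordinary game with payoffs $(Q^i_{\lambda^i_e})_{i\in[N]}$.

Let $e(i)$ minimize $\langle Q^i_{\lambda^i_e},\mu_e\rangle$ over $e$. The procedure returns

$$\mu^0=\frac1E\sum_e\mu_e,\qquad \mu^i=\mu_{e(i)},\qquad\lambda^i=\lambda^i_{e(i)},\qquad v^i=\langle Q^i_{\lambda^i},\mu^i\rangle+\delta. \tag{3.1}$$

**Lemma 3.1.** Suppose that every $\mu_e$ is a $\delta$-CE of its game. Then, for all $i\in[N]$, $j\in\{0,\dots,N\}$, $k\in[K]$ and $\psi:\mathcal A^i\to\mathcal A^i$:

- (a) $\langle Q^i_k,\mu^0\rangle\ge v^i-2\delta$;
- (b) $\langle Q^i_k,\mu^j\rangle\ge v^i-\sigma-\delta$;
- (c) $\langle Q^i_{\lambda^i},\psi\mu^i\rangle\le v^i$;
- (d) $\langle Q^i_k,\psi\mu^j\rangle-\langle Q^i_k,\mu^j\rangle\le\delta+2\sigma\Pr_{a\sim\mu^j}[\psi(a^i)\ne a^i]$.

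The proof is in §A.2. The average $\mu^0$ need not be a robust equilibrium. However, by (a) and (c), it gives each agent in *every* model almost as much as that agent can secure against $\mu^i$. By (d), disobedience gains about $2\sigma$ at most, and only when it actually occurs. Switching to $\mu^i$ after agent $i$ disobeys therefore prevents these gains from accumulating.

### 3.2 Robust Value Iteration with Memory

The policy keeps a publicly announced *mode* $j\in\{0,\dots,N\}$, initially $0$. At time $t$ in state $s$, it recommends $a\sim\mu^j_{t,s}$. If some agents disobey, the mode becomes the smallest of their indices. Otherwise it is unchanged. In either case, the mode is then reset to $0$ with a *forgiveness probability* $\alpha\in[0,1]$.

**Algorithm 1.** The inputs are $\varepsilon\in(0,1)$, $\alpha$, and an integer $t_0\ge0$.

1. Set $H=t_0+\lceil B\ln(2B/\varepsilon)\rceil$, $\delta=\varepsilon/(6B)$, and $g_0=2\sigma+\delta+\gamma B(2\alpha\sigma+3\delta)$. Set $U^i_H=V^{i,0}_H=0$.
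2. For $t=H-1,\dots,0$ and each $s\in\mathcal S$, apply the procedure of §3.1 to
$$Q^i_k=\big(R^i_k+\gamma P_kU^i_{t+1}\big)(s,\cdot),$$
obtaining $\mu^j_{t,s}$, $\lambda^i_{t,s}$ and $v^i_t(s)$. Then set
$$V^{i,0}_t(s)=\min_k\big\langle (R^i_k+\gamma P_kV^{i,0}_{t+1})(s,\cdot),\ \mu^0_{t,s}\big\rangle,$$
$$U^i_t(s)=\min\big\{B,\ (1-\alpha)\,v^i_t(s)+\alpha\,(V^{i,0}_t(s)+g_0)\big\}. \tag{3.2}$$
3. From time $H$ on, recommend any fixed joint action.

Note that the stage games are built from $U^i$, which bounds the continuation value of agent $i$ *after disobeying*. This is why no ergodicity is needed: a deviation that irreversibly changes the state is already priced into $Q^i_k$.

**Theorem 3.2.** Consider any game of width at most $\sigma$. Algorithm 1 uses $\mathrm{poly}(N,m,|\mathcal S|,B,1/\varepsilon,t_0,\log K,\log(1/\beta))$ queries, and time polynomial in these quantities and $K$. With probability at least $1-\beta$, every history $h_t$ with $t\le t_0$ and current mode $0$ satisfies

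$$\mathrm{Gap}_{\rm CE}(\pi,h_t)\le2\sigma+\frac{2\alpha\sigma}{1-\gamma}+\varepsilon .$$

If $\alpha>0$, then on the same event this bound plus $\sigma/\alpha$ holds in all other modes.

The proof is in §A.3. Taking $\alpha=0$ and $\alpha=\sqrt{(1-\gamma)/2}$ gives the two guarantees announced above.

**Corollary 3.3.** With probability at least $1-\beta$, the first choice gives $\mathrm{Gap}_{\rm CE}\le2\sigma+\varepsilon$ at every initial state. The second gives $\mathrm{Gap}_{\rm CE}\le5\sigma/\sqrt{1-\gamma}+\varepsilon$ after every history of length at most $t_0$, including histories in which an agent is being punished.

Infinite uncertainty sets can be replaced by a finite $\zeta$-net for the distance in (2.1). By the usual simulation argument, this changes each robust value by at most $\zeta B$. For a bounded Lipschitz family with $d$ parameters, one has $\log K=O(d\log(1/\zeta))$.

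## 4 Lower Bounds

We now show that Proposition 2.3 is optimal, and that the bound $2\sigma$ is optimal within a factor of two.

**Theorem 4.1.** Fix $\gamma\in[0,1)$, $\sigma\in(0,1]$ and $\xi\in(0,1)$. There are constants $m$, $S$ and $\theta>0$, depending only on $\gamma$ and $\xi$, such that the following holds for all large $N$. Consider $N$-agent games of width at most $\sigma$, with at most $S$ states, $m$ actions per agent, known deterministic transitions, and $\log K\le N$. Let a randomized algorithm make at most $2^{N^\theta}$ queries.

- (a) If it outputs a Markov policy, then on some such game, with probability at least $1-2^{-N^\theta}$,
$$\mathrm{Gap}_{\rm CCE}(\pi,s_0)\ge(1-\xi)\,\frac{\sigma}{1-\gamma}.$$
- (b) If it outputs an arbitrary policy, then the same holds with $\mathrm{Gap}_{\rm CCE}(\pi,s_0)\ge(1-\xi)\sigma$.

Both statements remain true if a query may also specify any distribution over joint actions and receive all expected rewards, up to an adversarial error of $2^{-N^\theta}$.

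The last sentence covers methods that are given accurate robust values, approximately worst-case models and approximate robust best responses. Part (a) applies in particular to robust Nash equilibria. The rewards in the hard games lie in $[0,\sigma]$, so the output is nearly as far from equilibrium as any policy can be.

The proof is in §B, and we outline it here. Each joint action encodes a position on an exponentially long hidden line, and each query advances at most one step along it. A correlated policy induces a distribution $\nu$ on the line. We cut $\nu$ into a bounded number of intervals, each of which is either light or a single point. An agent is paid for naming the secret label just past the interval that contains the current position.

The algorithm's policy rarely collects this payment, because when many agents name a label, the position moves up to that label. A single deviator can name all the labels without moving the position. The main difficulty is that exponentially many different cuts must be handled by only $N$ agents. We let an agent's identity carry a short fingerprint of the cut, and let nature supply the cut itself. Lemma B.2 shows that nature cannot substantially hurt the deviator by supplying a wrong cut.

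## 5 Concluding Remarks

For query-efficient algorithms in the model of [1], Markov policies offer no worst-case improvement over ignoring the uncertainty. Remembering the last deviator improves the gap by a factor of the order of the horizon.

Several questions remain. The optimal gap with memory lies between $\sigma$ and $2\sigma$, and we do not know whether the factor $1/\sqrt{1-\gamma}$ after arbitrary histories is necessary. Our lower bound concerns the worst-off agent and uses superpolynomially many models. The exact thresholds for the average agent, or for a fixed number of models, are not determined here.

## Broader Impact

The algorithm relies on a trusted mediator and on observed actions. An accidental deviation also triggers a punishment, so the version with forgiveness is the more suitable one when execution is unreliable.

## References

[1] K. Zhang, T. Sun, Y. Tao, S. Genc, S. Mallya, T. Başar. Robust multi-agent reinforcement learning with model uncertainty. NeurIPS, 2020.

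[2] E. Kardeş, F. Ordóñez, R. Hall. Discounted robust stochastic games and an application to queueing control. Operations Research, 2011.

[3] M. Aghassi, D. Bertsimas. Robust game theory. Mathematical Programming, 2006.

[4] W. Wiesemann, D. Kuhn, B. Rustem. Robust Markov decision processes. Mathematics of Operations Research, 2013.

[5] J. McMahan, G. Artiglio, Q. Xie. Roping in uncertainty: Robustness and regularization in Markov games. ICML, 2024.

[6] S. Ma, Z. Chen, S. Zou, Y. Zhou. Decentralized robust V-learning for solving Markov games with model uncertainty. JMLR, 2023.

[7] Y. Jiao, G. Li. Minimax-optimal multi-agent robust reinforcement learning. Preprint, 2024.

[8] Y. Wang. Breaking the joint action space dependence in distributionally robust multi-agent reinforcement learning. arXiv:2611.32812, 2026.

[9] L. Shi, J. Gai, E. Mazumdar, Y. Chi, A. Wierman. Breaking the curse of multiagency in robust multi-agent reinforcement learning. arXiv:2409.20067, 2024.

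[10] Y. Babichenko. Query complexity of approximate Nash equilibria. JACM, 2016.

[11] A. Rubinstein. Settling the complexity of computing approximate two-player Nash equilibria. FOCS, 2016.

[12] C. Daskalakis, N. Golowich, K. Zhang. The complexity of Markov equilibrium in stochastic games. COLT, 2023.

[13] M. Bernasconi, M. Castiglioni, A. Celli, G. Farina. The complexity of correlated equilibria in generalized games. arXiv:2506.01899, 2025.

[14] I. Anagnostides, C. Daskalakis, G. Farina, N. Golowich, T. Sandholm, B. H. Zhang. Normal-form correlation in Markov games. arXiv:2610.03621, 2026.

[15] B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.

[16] R. Karp, M. Rabin. Efficient randomized pattern-matching algorithms. IBM Journal of Research and Development, 1987.

[17] D. Abreu. On the theory of infinitely repeated games with discounting. Econometrica, 1988.

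[18] E. Solan, N. Vieille. Correlated equilibrium in stochastic games. Games and Economic Behavior, 2002.

[19] M. Littman, P. Stone. A polynomial-time Nash equilibrium algorithm for repeated games. Decision Support Systems, 2005.

[20] E. Munoz de Cote, M. Littman. A polynomial-time Nash equilibrium algorithm for repeated stochastic games. UAI, 2008.

[21] J. Gan, R. Majumdar. Value-set iteration: Computing optimal correlated equilibria in infinite-horizon multi-player stochastic games. arXiv:2506.07186, 2025.

[22] V. Conitzer. The complexity of computing robust mediated equilibria in ordinal games. arXiv:2407.07625, 2024.

[23] A. Ben-Tal, E. Hazan, T. Koren, S. Mannor. Oracle-based robust optimization via online learning. Operations Research, 2015.

[24] S. Mannor, J. Tsitsiklis, J. Y. Yu. Online learning with sample path constraints. JMLR, 2009.

[25] A. Bernstein, N. Shimkin. Response-based approachability and its application to generalized no-regret algorithms. arXiv:1312.7658, 2013.

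[26] A. Blum, Y. Mansour. From external to internal regret. JMLR, 2007.

[27] S. Hart, N. Nisan. The query complexity of correlated equilibria. Games and Economic Behavior, 2018.

[28] N. Cesa-Bianchi, G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

# Supplementary Material

## A Proofs of the Upper Bounds

We divide the failure probability $\beta$ among all calls to Fact 2.2, and condition on their success. We analyze the *truncated* game, whose rewards vanish from time $H$ on. For $t\le t_0$, restoring the remaining rewards increases any return by an amount in $[0,\gamma^{H-t}B]\subseteq[0,\varepsilon/2]$. It therefore increases any gap by at most $\varepsilon/2$.

### A.1 Proof of Proposition 2.3

Use $H$ and $\delta$ from Algorithm 1 with $t_0=0$, and let $U^i_H=0$. Going backward, let $\mu_{t,s}$ be a $\delta$-CE for the payoffs $(R^i_1+\gamma P_1U^i_{t+1})(s,\cdot)$, and let $U^i_t(s)$ be the resulting expected payoff.

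If nature always plays model $1$, induction bounds the return of every deviation by $U^i_t+\delta B$, since $\delta+\gamma\delta B=\delta B$. By (2.1), the same induction bounds the return of obedience from below by $U^i_t-\sigma B$, against every nature. Hence the gap is at most $\sigma B+\delta B+\varepsilon/2\le\sigma B+\varepsilon$. $\square$

### A.2 Proof of Lemma 3.1

Exponential weights with step size $\iota$ and losses in $[0,B]$ has average regret at most $\ln K/(\iota E)+\iota B^2/8$ on every loss sequence [28, Theorem 2.2]. For $\iota=4\delta/B^2$, this is at most $\delta$. Hence

$$\langle Q^i_k,\mu^0\rangle\ge\frac1E\sum_e\langle Q^i_{\lambda^i_e},\mu_e\rangle-\delta\ge v^i-2\delta,$$

which is (a). Part (c) is the $\delta$-CE inequality of epoch $e(i)$.

Parts (b) and (d) are preserved under averaging, so it suffices to prove them for each $\mu_e$. For (b), we have $\langle Q^i_k,\mu_e\rangle\ge\langle Q^i_{\lambda^i_e},\mu_e\rangle-\sigma\ge v^i-\delta-\sigma$. For (d), note that pointwise

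$$Q^i_k(\psi a)-Q^i_k(a)\le Q^i_{\lambda^i_e}(\psi a)-Q^i_{\lambda^i_e}(a)+2\sigma\,\mathbf 1[\psi(a^i)\ne a^i].$$

Taking the expectation under $\mu_e$ and using the $\delta$-CE inequality completes the proof. $\square$

### A.3 Proof of Theorem 3.2

By (3.2), $U^i_t\in[0,B]$. Hence the stage payoffs lie in $[0,B]$ and differ across models by at most $\sigma$, so Lemma 3.1 applies. There are $H|\mathcal S|E$ calls to Fact 2.2. Every expectation in the algorithm is over a distribution of polynomial support, whose points can all be queried. This gives the query and time bounds.

Fix an agent $i$, and drop its index from $U,v,R,Q$. Superscripts on $V,Z,W$ below denote modes. Let $V^j_H=0$ and

$$Z^j_t=(1-\alpha)V^j_t+\alpha V^0_t,\qquad V^j_t(s)=\min_k\big\langle(R_k+\gamma P_kZ^j_{t+1})(s,\cdot),\ \mu^j_{t,s}\big\rangle. \tag{A.1}$$

By backward induction, $V^j_t(s)$ is the robust value of obedience at $(t,s)$ in mode $j$. Also, $V^0_t$ is the quantity $V^{i,0}_t$ of Algorithm 1. Define

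$$c_0=B(2\alpha\sigma+3\delta),\qquad c_j=c_0+\sigma/\alpha\quad(j\ge1),\qquad g_j=2\sigma+\delta+\gamma c_j\quad(j\ge0).$$

This agrees with the definition of $g_0$ in the algorithm. Statements involving $c_j$ or $g_j$ with $j\ge1$ are made only when $\alpha>0$, and the argument for mode $0$ does not use them. Note that $g_j\ge g_0$ and

$$(1-\gamma)g_j\ge(1-\gamma)\delta+3\gamma\delta\ge\delta. \tag{A.2}$$

**Step 1: comparing the continuation values.** We claim that

$$U_t\le Z^j_t+c_j\quad\text{for all }t\le H. \tag{A.3}$$

This is clear at $t=H$. Suppose that it holds at $t+1$, and let $k$ attain the minimum in (A.1). Then $\langle Q_k,\mu^j_{t,s}\rangle\le V^j_t(s)+\gamma c_j$. Parts (a) and (b) of Lemma 3.1 give

$$v_t\le V^0_t+\gamma c_0+2\delta,\qquad v_t\le V^j_t+\gamma c_j+\sigma+\delta\quad(j\ge1). \tag{A.4}$$

By (3.2), $U_t-Z^j_t\le(1-\alpha)(v_t-V^j_t)+\alpha g_0$. For $j=0$, this is at most

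$$(1-\alpha)(\gamma c_0+2\delta)+\alpha(2\sigma+\delta+\gamma c_0)\le\gamma c_0+2\alpha\sigma+2\delta\le c_0.$$

For $j\ge1$, the bound increases by at most $(1-\alpha)(\gamma\sigma/\alpha+\sigma)\le(1-\alpha^2)\sigma/\alpha\le\sigma/\alpha$. This proves (A.3).

**Step 2: bounding all deviations.** Fix the following strategy of nature. In mode $i$, it draws $k\sim\lambda^i_{t,s}$. In mode $j\ne i$, it plays a minimizer of (A.1). Against this strategy, agent $i$ faces a finite-horizon Markov decision problem on $(t,s,j)$, whose decisions are maps $\psi:\mathcal A^i\to\mathcal A^i$. Its optimal value $W^j_t(s)\le B$ bounds the robust value of every deviation. With $v_H:=0$, we claim that

$$W^i_t\le v_t,\qquad W^j_t\le V^j_t+g_j\quad(j\ne i). \tag{A.5}$$

This is clear at $t=H$. Suppose that it holds at $t+1$. The continuation value after disobedience then satisfies

$$(1-\alpha)W^i_{t+1}+\alpha W^0_{t+1}\le U_{t+1},$$

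by (3.2) if $t+1<H$, and because both sides vanish if $t+1=H$. In mode $i$, this is the continuation value whatever agent $i$ does. Hence Lemma 3.1(c) gives $W^i_t\le v_t$.

Now consider a mode $j\ne i$. The continuation value after obedience is at most $Z^j_{t+1}+g_j$. Let $k$ be nature's model, let $\mu=\mu^j_{t,s}$, and let $Y=(R_k+\gamma P_kZ^j_{t+1})(s,\cdot)$. Then $V^j_t(s)=\langle Y,\mu\rangle$, and $Q_k\le Y+\gamma c_j$ by (A.3). If $\psi$ disobeys with probability $p$, its value exceeds $V^j_t(s)$ by at most

$$\begin{aligned}
(1-p)\gamma g_j+\mathbb E_\mu\big[\mathbf 1[\psi a\ne a]\,(Q_k(\psi a)-Y(a))\big]
&\le(1-p)\gamma g_j+p\gamma c_j+\langle Q_k,\psi\mu\rangle-\langle Q_k,\mu\rangle\\
&\le(1-p)(\gamma g_j+\delta)+p(\gamma c_j+2\sigma+\delta)\ \le\ g_j .
\end{aligned}$$

The second inequality is Lemma 3.1(d), and the last uses (A.2). This proves (A.5).

In mode $i$, (A.4) and (A.5) give $W^i_t-V^i_t\le g_i$. Thus the truncated gap in each mode $j$ is at most $g_j$. Finally, $g_0\le2\sigma+2\alpha\sigma B+3\delta B$ with $3\delta B=\varepsilon/2$, and $g_j\le g_0+\sigma/\alpha$. Adding the truncation error completes the proof. $\square$

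## B Proof of Theorem 4.1

Notation in this section is local. Choose $\eta\le\xi/9$ with $1/\eta$ an integer, and integers $d,H\ge1$ with $(1-\eta)^d\le\eta$ and $\gamma^H\le\eta$. For a large integer $D$, let

$$T=2^D,\qquad q=32/\eta^2,\qquad n=5q^2D,\qquad \mathcal J=\{0,1\}^{\le d}\times\{0,1\}.$$

A *position* is an element of $\{0,\dots,T-1\}$. A *block* of level $j$ and index $y$ is a set of positions of the form $\{y2^j,\dots,(y+1)2^j-1\}$.

### B.1 Skeletons and Their Fingerprints

A *skeleton* $X$ is a tree of words $w\in\{0,1\}^{\le d}$. Each node has a block $I_w$, and each internal node also has a block $C_w\subseteq I_w$, called its *core*. They obey the following rules.

- The block of the root contains all positions.
- A node $w$ is a leaf if and only if $|I_w|=1$ or $|w|=d$.
- If $|C_w|>1$, the children of $w$ are $w0$ and $w1$. Their blocks are the left and right halves of $C_w$.
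- If $|C_w|=1$, the only child is $w0$, with $I_{w0}=C_w$.

The *regions* of $X$ are named by elements of $\mathcal J$. For a leaf $w$, region $(w,0)$ is $I_w$. For an internal node $w$, regions $(w,0)$ and $(w,1)$ are the parts of $I_w$ to the left and to the right of $C_w$. All other regions are empty. The nonempty regions are intervals that partition the positions.

Let $r_X(x)$ be the name of the region containing $x$, and let $w_X(x)$ be its node. For a nonempty region $r$, let $z_X(r)\in\{1,\dots,T\}$ be its largest position plus one.

The *shape* of $X$ consists of its tree and the levels $j_w$ of its cores. A *type* $\tau$ consists of a shape, a prime $p$ among the first $D/\eta$ primes, and a residue $y_w$ modulo $p$ for each internal node. Since $d$ is constant and $p\le D^2$ for large $D$, there are $D^{O(1)}$ types.

A type assigns a node $w_\tau(x)$ to each position $x$ as follows. Start at the root. While the current node $w$ is internal and $\lfloor x/2^{j_w}\rfloor\equiv y_w\pmod p$, move to a child of $w$. This child is $w0$ if $j_w=0$, and is otherwise obtained by appending the bit $\lfloor x/2^{j_w-1}\rfloor\bmod2$. Output the node at which the walk stops.

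**Lemma B.1.** For every distribution $\nu$ on positions, there are a skeleton $X$ and a type $\tau$ of the same shape such that:

- (F1) $\nu(I_w\setminus C_w)\le\eta\,\nu(I_w)$ for every internal node $w$;
- (F2) every region with more than one position has mass at most $\eta$;
- (F3) $\nu\{x:w_\tau(x)\ne w_X(x)\}\le\eta$.

*Proof.* Build $X$ from the root, taking $C_w$ to be a shortest block inside $I_w$ with mass at least $(1-\eta)\nu(I_w)$. This gives (F1), and hence (F2) for the regions of internal nodes. If $|C_w|>1$, then by minimality each half has mass less than $(1-\eta)\nu(I_w)$. A leaf with more than one position is reached by $d$ such steps, so its mass is at most $(1-\eta)^d\le\eta$.

Choose $p$ uniformly among the allowed primes, and let $y_w$ be the index of $C_w$ modulo $p$. The walk for $x$ reaches $w_X(x)$, because $x$ lies in the cores of all its proper ancestors. It goes further only if $w=w_X(x)$ is internal and passes the test. In that case $x\notin C_w$, so $p$ divides a fixed nonzero integer of absolute value below $2^D$. Such an integer has fewer than $D$ prime factors, so this has probability at most $\eta$. Averaging over $x\sim\nu$ yields a prime satisfying (F3). $\square$

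### B.2 The Hard Games

The states are $0,\dots,H$, and the initial state is $0$. Each state $s<H$ moves to $s+1$, and state $H$ is absorbing with zero rewards.

For each tuple of types $(\tau_0,\dots,\tau_{H-1})$, there is a *group* of $n$ agents, which has type $\tau_s$ at state $s$. The number of groups is $G=D^{O(1)}$, and $G|\mathcal J|\le T$ for large $D$. Every agent has the action set $[q]^{\mathcal J}$, which has constant size.

The hidden data are *labels* $\ell^i(z)\in[q]$, for each agent $i$ and each $z\in\{1,\dots,T\}$. They are drawn independently and uniformly. For a joint action $a$, a group $\Gamma$ and $r\in\mathcal J$, define

$$\mathrm{agr}_{\Gamma,r,z}(a)=\frac1n\,\big|\{i\in\Gamma:a^i_r=\ell^i(z)\}\big|,\qquad \mathrm{score}_z(a)=\max_{\Gamma,r}\,\mathrm{agr}_{\Gamma,r,z}(a).$$

For a threshold $\kappa\in[\eta,2\eta]$, the *position of $a$* is

$$x_\kappa(a)=\max\big(\{0\}\cup\{1\le z\le T-1:\mathrm{score}_z(a)\ge\kappa\}\big).$$

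Throughout, $\kappa$ is uniform on $[\eta,2\eta]$ and independent of everything else.

The models are indexed by all pairs $(X,b)$, where $X$ is a skeleton and $b\in[q]^{\mathcal J}$. This index set does not depend on the labels, and $\log K=O(D)$. Let agent $i$ have type $\tau$ at state $s<H$. Define $f^{i,\tau}_{X,b}(a^i,x)=0$ if all three conditions below hold, and $f^{i,\tau}_{X,b}(a^i,x)=1$ otherwise:

- (i) $X$ has the shape of $\tau$, and $w_\tau(x)=w_X(x)$;
- (ii) $a^i_r\ne b_r$ for $r=r_X(x)$;
- (iii) $b_r=\ell^i(z_X(r))$ for every nonempty region $r$ of $X$ with $z_X(r)\le x+1$.

The reward is

$$R^i_{X,b}(s,a)=\sigma\,\mathbb E_\kappa\, f^{i,\tau}_{X,b}\big(a^i,x_\kappa(a)\big).$$

All rewards lie in $[0,\sigma]$, so the width is at most $\sigma$. Note that $f^{i,\tau}_{X,b}(\cdot,x)$ depends only on the labels with $z\le x+1$.

Finally, let $b^i_X$ be the action whose coordinate $r$ equals $\ell^i(z_X(r))$ for each nonempty region $r$ of $X$, and equals $1$ elsewhere.

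### B.3 A Deviation That Does Well in Every Model

**Lemma B.2.** Let $X$ and $\tau$ be given by Lemma B.1 for $\nu$. For any labels, any agent $i$ and any model $(X',b')$,

$$\mathbb E_{x\sim\nu}\,f^{i,\tau}_{X',b'}(b^i_X,x)\ge1-3\eta .$$

*Proof.* We may assume that $X'$ has the shape of $X$, since otherwise $f\equiv1$. By (F3), it suffices to show that the positions with $f=0$ and $w_\tau(x)=w_X(x)$ have mass at most $2\eta$.

For such an $x$, condition (i) gives $w_X(x)=w_{X'}(x)=:w$. For each proper ancestor $u$ of $w$, the cores $C_u$ and $C'_u$ have the same level and both contain $x$, so they are equal. Hence also $I_w=I'_w$. We consider two cases.

**Case 1:** $w$ is internal and $C_w\ne C'_w$. Then $w$ is a topmost node at which the cores differ. No such node is an ancestor of another, so their blocks $I_w$ are disjoint. Since $x\in I_w\setminus C_w$, (F1) bounds the total mass of this case by $\eta\sum_w\nu(I_w)\le\eta$.

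**Case 2:** $w$ is a leaf or $C_w=C'_w$. Then the region containing $x$ is the same interval in $X$ and $X'$, with the same name $r$. Let $z=z_X(r)=z_{X'}(r)$. Call a nonempty region $r'$ of $X'$ *wrong* if $b'_{r'}\ne\ell^i(z_{X'}(r'))$. By (ii), $r$ is wrong. By (iii), no region to its left is wrong. Thus $r$ is the leftmost wrong region of $X'$, which does not depend on $x$. Condition (iii) also forces $z>x+1$, so this region has more than one position. By (F2), its mass is at most $\eta$. $\square$

We next show that a single deviator rarely changes the position. Call the labels *separated* if, in every group and for all $z\ne z'$, at most a $2/q$ fraction of the agents have $\ell^i(z)=\ell^i(z')$.

**Lemma B.3.** Suppose that the labels are separated and $D$ is large. If $a$ and $a'$ differ only in the action of one agent, then $\Pr_\kappa[x_\kappa(a)\ne x_\kappa(a')]\le\eta$.

*Proof.* Let $\Gamma$ be the group of this agent. Only the agreements of $\Gamma$ change, each by at most $1/n\le\eta/2$. So the position can change only if $\kappa$ is within $1/n$ of some $\mathrm{agr}_{\Gamma,r,z}(a)$, and any such agreement is at least $\eta/2$.

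For each $r$, fewer than $L=4/\eta$ values of $z$ have agreement at least $\eta/2$. Indeed, suppose that there were $L$ of them. The corresponding sets of agents intersect pairwise in at most a $2/q$ fraction of $\Gamma$. Their union would then cover a fraction of at least $L\eta/2-L^2/q=3/2$, which is impossible.

The probability in question is therefore at most $|\mathcal J|\cdot(4/\eta)\cdot 2/(n\eta)$, which is at most $\eta$ for large $D$. $\square$

**Lemma B.4.** Suppose that the labels are separated and $D$ is large. Let $\mu\in\Delta(\mathcal A)$ satisfy $\mu\{\mathrm{score}_T\ge\eta\}\le\eta$. Then there are a type $\tau$ and a skeleton $X$ such that every group $\Gamma$ having type $\tau$ at a state $s<H$ satisfies

$$\frac1n\sum_{i\in\Gamma}\min_k\,\mathbb E_{a\sim\mu}R^i_k(s,a)\le4\eta\sigma,\qquad \min_k\,\mathbb E_{a\sim\mu}R^i_k\big(s,(b^i_X,a^{-i})\big)\ge(1-4\eta)\sigma\quad\text{for all }i\in\Gamma .$$

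*Proof.* Apply Lemma B.1 to the law $\nu$ of $x_\kappa(a)$ with $a\sim\mu$. The second inequality follows from Lemmas B.2 and B.3.

For the first, use the model $(X,b^i_X)$ against agent $i$. Condition (iii) always holds for this model. Fix $a$ and $\kappa$, and write $x=x_\kappa(a)$, $r=r_X(x)$ and $z=z_X(r)$. Then $z>x$, and

$$\frac1n\sum_{i\in\Gamma}f^{i,\tau}_{X,b^i_X}(a^i,x)\le\mathbf 1[w_\tau(x)\ne w_X(x)]+\mathrm{agr}_{\Gamma,r,z}(a).$$

If $z\le T-1$, the definition of $x_\kappa$ gives $\mathrm{agr}_{\Gamma,r,z}(a)<\kappa\le2\eta$. If $z=T$, the agreement is below $\eta$ outside a set of $\mu$-measure at most $\eta$. Taking expectations and using (F3) gives the bound $\eta+2\eta+\eta$. $\square$

### B.4 Completing the Proof

By Hoeffding's inequality, an average of $n$ independent indicators of mean $1/q$ is at least $2/q$ with probability at most $e^{-2n/q^2}\le T^{-10}$. Hence the labels are separated except with probability $GT^2\cdot T^{-10}\le T^{-7}$. Since $\eta\ge2/q$, we also have, for each fixed $a$ and $u$,

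$$\Pr[\exists z\ge u:\mathrm{score}_z(a)\ge\eta]\le T\cdot G|\mathcal J|\cdot T^{-10}\le T^{-8}.$$

This event depends only on the labels with $z\ge u$. By Markov's inequality, any random distribution $\mu$ that is independent of those labels satisfies

$$\Pr\big[\mu\{a:\exists z\ge u,\ \mathrm{score}_z(a)\ge\eta\}>1/T\big]\le T^{-7}. \tag{B.1}$$

Consider an algorithm with at most $T-1$ queries. We regard each query as a distribution, an ordinary query being a point mass. Define a *reference run* in which the $u$-th query is answered with the maximum in the definition of $x_\kappa$ restricted to $z\le u-1$. The $u$-th answer then uses only labels with $z\le u$. By induction, the $u$-th query is independent of the labels with $z\ge u$, and the output is independent of those with $z=T$.

Apply (B.1) to each query of the reference run, and with $u=T$ to each output distribution $\mu_s:=\pi(\cdot\,|\,t=s,\,s_t=s)$, $s<H$. Except with probability $(T+H)T^{-7}\le1/T$, the following all hold.

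- The labels are separated.
- Every reference answer is within $1/T$ of the true answer, and equals it for point masses.
- Every $\mu_s$ satisfies the hypothesis of Lemma B.4.

Let the oracle return the reference answer whenever it is admissible, and the exact answer otherwise. For ordinary queries, this is just the exact oracle. On the above event, the actual run coincides with the reference run.

On this event, let $(\tau_s,X_s)$ be given by Lemma B.4 for $\mu_s$, and let $\Gamma$ be the group with types $(\tau_0,\dots,\tau_{H-1})$. Agent $i\in\Gamma$ has the coarse deviation of playing $b^i_{X_s}$ at each state $s$. The policy and this deviation are Markov, and the transitions do not depend on the actions. Each robust value is therefore the discounted sum of the stagewise minima. By Lemma B.4, the average gain over $\Gamma$ is at least

$$(1-8\eta)\,\sigma\sum_{s<H}\gamma^s\ \ge\ (1-8\eta)(1-\eta)\frac{\sigma}{1-\gamma}\ \ge\ (1-\xi)\frac\sigma{1-\gamma},$$

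so some agent gains at least this much. The probability $1-1/T$ is over the labels and the seed, so it is attained for some fixed labels.

It remains to set the parameters. The construction has $nG\le D^C$ agents for a constant $C\ge1$. Given $N$, let $\theta=1/(2C)$ and $D=\lceil N^\theta\rceil+1$, and add dummy agents that have zero rewards and no influence. For large $N$, we have $nG\le N$, $\log K\le N$ and $2^{N^\theta}\le T-1$. This proves part (a).

For part (b), use the same construction with $H=1$. All rewards are then earned at the first step. An arbitrary policy matters only through $\mu_0=\pi(\cdot\,|\,s_0)$, and the same argument gives a gap of at least $(1-8\eta)\sigma\ge(1-\xi)\sigma$. $\square$
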